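\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\floor}[1]{\lfloor#1\rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of the asymptotic expansion\\ for normalized deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Spiliopoulos found an asymptotic expansion for the output of a network with two hidden layers, trained by stochastic gradient descent, whose outer layer of width $N_2$ is normalized by $N_2^{-\gamma_2}$, $\gamma_2\in(1/2,1)$. We prove this expansion at every order from one approximate evolution equation and one short induction. The proof needs no tightness estimates and no identification of limit points, and it does not distinguish between ranges of $\gamma_2$. It also bounds the remainder in every $L^p$, uniformly on bounded time intervals. The law of large numbers and both fluctuation theorems of Yu and Spiliopoulos are special cases, once a term missing from one of their second order equations is restored.
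\end{abstract}

\section{Introduction}

The behavior of a wide neural network during training depends on how its layers are normalized. Dividing by the square root of the width leads to the neural tangent kernel \cite{NTK}, and dividing by the width leads to the mean field limit, see for example \cite{MMM,SS}. Yu and Spiliopoulos described the intermediate normalizations, first for shallow networks \cite{YS1} and then, in \cite{YS}, for the model
\begin{equation}\label{Eq:Model}
g(x)=\frac{1}{N_2^{\gamma_2}}\sum_{i=1}^{N_2}C^i\sigma\Big(\frac{1}{N_1^{\gamma_1}}\sum_{j=1}^{N_1}W^{2,j,i}\sigma(W^{1,j}\cdot x)\Big),
\qquad C^i,W^{2,j,i}\in\R,\quad x,W^{1,j}\in\R^d.
\end{equation}
Our purpose is to give a simple proof of the main result of \cite{YS}.

The inner width $N_1$ stays fixed and $N=N_2$ tends to infinity. Step $k$ of stochastic gradient descent (SGD) draws a data point $(x_k,y_k)$ and takes a gradient step on $\frac12(y_k-g(x_k))^2$. As in \cite{YS}, the learning rates for $C$, $W^2$ and $W^1$ are, respectively,
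\begin{equation}\label{Eq:Rates}
N^{2\gamma_2-2},\qquad \kappa N^{2\gamma_2-2},\qquad \kappa N^{2\gamma_2-3},\qquad\text{where }\kappa=N_1^{2\gamma_1-1}.
\end{equation}
Let $h^N_t$ be the vector of outputs on the training set after $\floor{Nt}$ steps. The result in question says that, for $\nu\geq1$ and $\gamma_2\in\big(\frac{2\nu-1}{2\nu},\frac{2\nu+1}{2\nu+2}\big)$,
\begin{equation}\label{Eq:Informal}
h^N_t\approx\sum_{n=0}^{\nu-1}N^{-n(1-\gamma_2)}Q_{n,t}+N^{-(\gamma_2-1/2)}e^{-At}\mathcal G.
\end{equation}
Given the initial weights of the first layer, the $Q_n$ and the matrix $A$ are deterministic and $\mathcal G$ is Gaussian. At the right endpoint of the interval, the term $n=\nu$ has the same size as the Gaussian term and must be included.

In \cite{YS}, the limit and the first two corrections are obtained one after the other. Each of the five processes involved requires a compact containment estimate, a regularity estimate and an identification of its limit points. Higher orders are derived by substituting the expansion into the dynamics, without estimating the remainders. The recent work \cite{GSS} on actor-critic algorithms also treats the limit, the first correction and the higher orders in separate stages.

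We estimate the remainder directly and pass to the limit only at the end. Set
\begin{equation}\label{Eq:Scales}
\eps=N^{-(1-\gamma_2)},\qquad \eta=N^{-(\gamma_2-1/2)},\qquad\text{so that}\qquad \eps\eta=N^{-1/2}.
\end{equation}
The proof rests on three observations.
\begin{enumerate}
\item The output is $\eps^{-1}$ times the integral of a fixed test function against the empirical measure of the parameters. One evolution equation therefore serves for both objects.
\item The empirical measure moves at speed $\eps$. Inserting its expansion to order $m$ into that equation returns its expansion to order $m+1$.
\item The random initial output has size $\eta$, so its effect on the measure has size $\eps\eta=N^{-1/2}$. This is the size of the sampling errors, which are discarded anyway. Hence the Gaussian term never interacts with the other terms.
\end{enumerate}

Several ingredients are due to others. The recursion for the coefficients is that of \cite[Appendix E]{YS}, written more compactly. The layer-by-layer bound on the parameters and the splitting of an SGD step into drift and martingale follow \cite{SS,YS}, and we prove both below. Viewing the network as a mean field model multiplied by a large factor goes back to \cite{COB,MMM}, and expansions in the inverse of that factor appear in \cite{BP}. The closest precedent for the second observation is the neural tangent hierarchy of Huang and Yau \cite{HY}, see also \cite{DG}. There, for gradient flow under the square root normalization, each level of a hierarchy of kernels gains a small factor. Our contribution is the induction of Appendix \ref{SS:Induction}, which replaces the weak convergence analysis of \cite{YS} and covers all orders.

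Section \ref{S:Main} contains the assumptions and the statements. Section \ref{S:Comparison} matches them with those of \cite{YS}, and Section \ref{S:Conclusions} concludes. The a-priori bounds are in Appendix \ref{S:Apriori}, the expansion is proved in Appendix \ref{S:Proof}, and the limit theorems are deduced in Appendix \ref{S:Limits}.

\section{Assumptions and main results}\label{S:Main}

Fix $T<\infty$, $N_1\in\mathbb N$, $\gamma_1\in[1/2,1]$ and $\gamma_2\in(1/2,1)$. The setting is that of \cite{YS}.

\begin{assumption}\label{A:Main}
\begin{enumerate}
\item $\sigma\in C^\infty(\R)$, and $\sigma$ and $\sigma'$ are bounded.
\item The training set is $(x^{(a)},y^{(a)})_{a=1}^M$. Step $k$ uses the point with index $a_k$, where the $a_k$ are independent, uniform on $\{1,\dots,M\}$, and independent of the initialization.
\item The variables $C^i_0$, $W^{2,j,i}_0$, $W^{1,j}_0$ are independent, with centered, compactly supported laws $\mu_C$, $\mu_{W^2}$, $\mu_{W^1}$.
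\end{enumerate}
\end{assumption}

Since $N_1$ is fixed, the limits depend on $W^1_0=(W_0^{1,j})_j$, here as in \cite{YS}. \emph{We condition on $W_0^1$ throughout.} Convergence in probability or in distribution for every value of $W_0^1$ implies the unconditional statement, by dominated convergence.

Attach to the $i$-th outer unit the particle $\theta^i_k=(C^i_k,(W^{2,j,i}_k)_j,W^1_k)\in\R^{1+N_1(1+d)}$, and write $\theta=(c,w^2,w^1)$ for a generic point of this space. The $\theta^i_0$ are i.i.d.\ with law $\mu_0=\mu_C\otimes\mu_{W^2}^{\otimes N_1}\otimes\delta_{W^1_0}$. Put
\[
\mu^N_t=\frac1N\sum_{i=1}^N\delta_{\theta^i_{\floor{Nt}}},\qquad
Z_a(\theta)=\frac1{N_1^{\gamma_1}}\sum_{j=1}^{N_1}w^{2,j}\sigma(w^{1,j}\cdot x^{(a)}),\qquad
\phi_a(\theta)=c\,\sigma(Z_a(\theta)).
\]
Let $\phi=(\phi_a)_a$ and $\hat Y=(y^{(a)})_a$ be column vectors. Then
\begin{equation}\label{Eq:Output}
h^N_t=\eps^{-1}\ip{\phi,\mu^N_t}.
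\end{equation}
Write $g_k=h^N_{k/N}$, and let $r_k=(\hat Y-g_k)_{a_k}$ be the residual at step $k$. With the rates \eqref{Eq:Rates}, the SGD update is
\begin{equation}\label{Eq:SGD}
\theta^i_{k+1}-\theta^i_k=\frac{\eps r_k}{N}\Big(\partial_c\phi_{a_k}(\theta^i_k),\ \kappa\nabla_{w^2}\phi_{a_k}(\theta^i_k),\ \kappa\ip{\nabla_{w^1}\phi_{a_k},\mu^N_{k/N}}\Big).
\end{equation}
Since $\mu_C$ is centered, $\ip{\phi,\mu_0}=0$. The classical central limit theorem gives
\begin{equation}\label{Eq:Gaussian}
\eta^{-1}h^N_0=\frac1{\sqrt N}\sum_{i=1}^N\phi(\theta^i_0)\xrightarrow{d}\mathcal G\sim\mathcal N(0,\Sigma),\qquad\Sigma=\ip{\phi\phi^\top,\mu_0}.
\end{equation}

We next define the coefficients of the expansion. For $f\in C^1$ let
\[
D_af=\partial_c\phi_a\,\partial_cf+\kappa\nabla_{w^2}\phi_a\cdot\nabla_{w^2}f.
\]
The response of $\ip{f,\mu^N_t}$ to the update \eqref{Eq:SGD} is described by the row vector $\Gamma^N_t(f)\in\R^M$ with entries
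\begin{equation}\label{Eq:GammaN}
\Gamma^N_t(f)_a=\frac1M\Big[\ip{D_af,\mu^N_t}+\kappa\ip{\nabla_{w^1}\phi_a,\mu^N_t}\cdot\ip{\nabla_{w^1}f,\mu^N_t}\Big].
\end{equation}
If $\mu^N_t$ is replaced by a formal series $\sum_n\eps^nl_{n,t}$ of linear functionals, the coefficient of $\eps^n$ in \eqref{Eq:GammaN} is
\begin{equation}\label{Eq:Gamman}
\Gamma_{n,t}(f)_a=\frac1M\Big[l_{n,t}(D_af)+\kappa\sum_{k=0}^nl_{k,t}(\nabla_{w^1}\phi_a)\cdot l_{n-k,t}(\nabla_{w^1}f)\Big].
\end{equation}
Functionals act on vectors componentwise, so $\Gamma^N_t(\phi)$ and $\Gamma_{n,t}(\phi)$ are $M\times M$ matrices. We start from $l_{0,t}(f)=\ip{f,\mu_0}$. Then $\Gamma_0=\Gamma_{0,t}$ does not depend on $t$, and we set $A=\Gamma_0(\phi)$. For $n\geq0$ define
\begin{equation}\label{Eq:Recursion}
l_{n+1,t}(f)=\int_0^t\Big(\Gamma_{n,s}(f)\hat Y-\sum_{k=0}^n\Gamma_{k,s}(f)Q_{n-k,s}\Big)ds,\qquad Q_{n,t}=l_{n+1,t}(\phi).
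\end{equation}
This recursion has a unique solution. Indeed, suppose that $l_0,\dots,l_n$ and $Q_0,\dots,Q_{n-1}$ are known. For $f=\phi$, \eqref{Eq:Recursion} is a linear equation $Q_{n,t}=\int_0^t(F_s-AQ_{n,s})ds$ with $F$ known and continuous. It determines $Q_n$, and then \eqref{Eq:Recursion} defines $l_{n+1,t}(f)$ for all $f\in C^{n+1}$. All these coefficients are deterministic, continuous in $t$, and independent of $N$ and $\gamma_2$.

For random processes $X^N$ and numbers $b_N>0$ we write
\[
X^N_t=\CO(b_N)\quad\text{if}\quad\sup_N\ b_N^{-1}\Big\|\sup_{t\leq T}|X^N_t|\Big\|_{L^p}<\infty\quad\text{for every }p<\infty.
\]
Integration over $[0,t]$ preserves such bounds, and $\CO(b_N)\CO(b_N')=\CO(b_Nb_N')$ by the Cauchy--Schwarz inequality.

\begin{theorem}\label{T:Main}
Under Assumption \ref{A:Main}, for every $m\geq0$ and every $f\in C^{m+1}(\R^{1+N_1(1+d)})$,
\begin{align}
\ip{f,\mu^N_t}&=\sum_{n=0}^m\eps^nl_{n,t}(f)+\CO\big(\eps^{m+1}+N^{-1/2}\big),\label{Eq:MeasureExp}\\
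h^N_t&=\sum_{n=0}^m\eps^nQ_{n,t}+e^{-At}h^N_0+\CO\big(\eps^{m+1}+N^{-1/2}\big).\label{Eq:OutputExp}
\end{align}
\end{theorem}

The limit theorems follow by comparing exponents. Below, $\mathcal M$ is the space of probability measures on $\R^{1+N_1(1+d)}$ with the weak topology, and $D_E([0,T])$ is the Skorokhod space of $E$-valued paths.

\begin{corollary}\label{C:LLN}
Under Assumption \ref{A:Main}, $(\mu^N,h^N)\to(\mu_0,Q_0)$ in probability in $D_{\mathcal M\times\R^M}([0,T])$, where $Q_{0,t}=\int_0^tA(\hat Y-Q_{0,s})ds$.
\end{corollary}

\begin{corollary}\label{C:Fluct}
Under Assumption \ref{A:Main}, let $\nu\geq1$ and $\zeta\leq\nu(1-\gamma_2)$.
\begin{enumerate}
\item[(i)] If $\zeta<1/2$ and $f\in C^{\nu+1}$, then, in probability and uniformly on $[0,T]$,
\[
N^\zeta\Big(\ip{f,\mu^N_t}-\sum_{n=0}^{\nu-1}\eps^nl_{n,t}(f)\Big)\to\mathbf 1_{\{\zeta=\nu(1-\gamma_2)\}}\,l_{\nu,t}(f).
\]
\item[(ii)] If $\zeta\leq\gamma_2-1/2$, then, in distribution in $D_{\R^M}([0,T])$,
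\[
N^\zeta\Big(h^N_t-\sum_{n=0}^{\nu-1}\eps^nQ_{n,t}\Big)\to\mathbf 1_{\{\zeta=\nu(1-\gamma_2)\}}\,Q_{\nu,t}+\mathbf 1_{\{\zeta=\gamma_2-1/2\}}\,e^{-At}\mathcal G.
\]
\end{enumerate}
\end{corollary}

The condition $\gamma_2\in\big(\frac{2\nu-1}{2\nu},\frac{2\nu+1}{2\nu+2}\big]$ is equivalent to $(\nu-1)(1-\gamma_2)<\gamma_2-\frac12\leq\nu(1-\gamma_2)$. Thus part (ii) with $\zeta=\gamma_2-\frac12$ is the precise form of \eqref{Eq:Informal}, right endpoint included.

\begin{remark}
The theorem also gives the variance, which convergence in distribution alone does not. Choose $m$ with $\eps^{m+1}\leq N^{-1/2}$. Then $h^N_t$ is a deterministic vector plus $e^{-At}h^N_0+\CO(\eps\eta)$. Since $h_0^N$ has covariance $\eta^2\Sigma$ and $A$ is symmetric,
\[
\operatorname{Cov}(h^N_t\mid W_0^1)=N^{1-2\gamma_2}\big(e^{-At}\Sigma e^{-At}+O(\eps)\big).
\]
\end{remark}

\begin{remark}
Corollaries \ref{C:LLN} and \ref{C:Fluct} remain true for every $\sigma\in C^\infty(\R)$. Take $\tilde\sigma\in C_c^\infty(\R)$ equal to $\sigma$ on so large an interval that $\phi$ is unchanged within distance $2$ of the support of $\mu_0$. This does not change the coefficients. By Lemma \ref{L:Apriori} for $\tilde\sigma$, with probability tending to one no particle moves farther than $1$. On that event the two training runs coincide.
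\end{remark}

\section{Comparison with the formulas of Yu and Spiliopoulos}\label{S:Comparison}

This section is not used in the proofs. It checks that our coefficients are those of \cite{YS}, whose arXiv numbering we follow. That paper works with the functions
\begin{gather*}
B^1_{ab}=\sigma(Z_a)\sigma(Z_b),\qquad
B^{2,j}_{ab}=c^2\sigma'(Z_a)\sigma'(Z_b)\sigma(w^{1,j}\cdot x^{(a)})\sigma(w^{1,j}\cdot x^{(b)}),\\
B^{3,j}_a=cw^{2,j}\sigma'(w^{1,j}\cdot x^{(a)})\sigma'(Z_a).
\end{gather*}
The derivatives of $\phi_a$ are
\[
\partial_c\phi_a=\sigma(Z_a),\qquad
\partial_{w^{2,j}}\phi_a=N_1^{-\gamma_1}c\sigma'(Z_a)\sigma(w^{1,j}\cdot x^{(a)}),\qquad
\nabla_{w^{1,j}}\phi_a=N_1^{-\gamma_1}B^{3,j}_ax^{(a)}.
\]
Omitting the time index, we can therefore write \eqref{Eq:Gamman} as
\begin{align}
M\Gamma_n(f)_a&=l_n\big(\sigma(Z_a)\partial_cf\big)+\frac1{N_1^{1-\gamma_1}}\sum_{j=1}^{N_1}l_n\big(c\sigma'(Z_a)\sigma(w^{1,j}\cdot x^{(a)})\partial_{w^{2,j}}f\big)\nonumber\\
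&\qquad+\frac1{N_1^{1-\gamma_1}}\sum_{j=1}^{N_1}\sum_{k=0}^nl_k(B^{3,j}_a)\,l_{n-k}\big(x^{(a)}\cdot\nabla_{w^{1,j}}f\big),\nonumber\\
M\Gamma_n(\phi_b)_a&=l_n(B^1_{ab})+\frac1{N_1}\sum_{j=1}^{N_1}\Big[l_n(B^{2,j}_{ab})+x^{(a)}\cdot x^{(b)}\sum_{k=0}^nl_k(B^{3,j}_a)\,l_{n-k}(B^{3,j}_b)\Big].\label{Eq:Dictionary}
\end{align}
With these expressions, \eqref{Eq:Recursion} becomes the pair of recursions for $l^{N_1}_{n,t}$ and $Q^{N_1}_{n,t}$ in \cite[Appendix E]{YS}. Our factor $1/M$ accounts for their integration against the data distribution, so $A=A^{N_1}/M$. We correct two evident misprints: $N_1^{1-\gamma_2}$ in that appendix should be $N_1^{1-\gamma_1}$, and $l^{N_1}_t$ under the time integrals of their Theorem 2.3 should be $l^{N_1}_s$. The results correspond as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Statement in \cite{YS}&Statement here\\
\hline
Theorem 2.1&Corollary \ref{C:LLN}\\
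Propositions 2.2 and 2.4&Corollary \ref{C:Fluct}(i), $\nu=1$ and $\nu=2$\\
Theorems 2.3 and 2.5&Corollary \ref{C:Fluct}(ii), $\nu=1$ and $\nu=2$\\
Expansion of the measure, all $\nu$&\eqref{Eq:MeasureExp}, $m=\nu-1$\\
Expansion of the output, all $\nu$&Corollary \ref{C:Fluct}(ii), $\zeta=\gamma_2-1/2$\\
\hline
\end{tabular}
\end{center}
Their Case 1 is always $\zeta<\nu(1-\gamma_2)$, and their Case 2 is $\zeta=\nu(1-\gamma_2)$. Adding $e^{-At}\mathcal G$ amounts to starting the limiting linear equation from $\mathcal G$ instead of $0$.

There is one substantive difference. The equation printed in Case 2 of \cite[Theorem 2.5]{YS} lacks the contribution of $k=1$, $n=2$ in \eqref{Eq:Dictionary}, whose $b$-th component is
\begin{equation}\label{Eq:Missing}
\frac1{MN_1}\sum_{a=1}^M\sum_{j=1}^{N_1}x^{(a)}\cdot x^{(b)}\int_0^t(\hat Y-Q_{0,s})_a\,l_{1,s}(B^{3,j}_a)\,l_{1,s}(B^{3,j}_b)\,ds.
\end{equation}
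The general formula in their Appendix E does contain this term. It is lost in the proof of their Lemma D.4, where it is not multiplied by the rescaling factor $N^{\zeta-(1-\gamma_2)}$.

The term cannot be dropped. Take $N_1=d=M=1$, $x^{(1)}=y^{(1)}=1$, $\sigma=\sin$, and all initial weights uniform on $\{-1,1\}$. Write $B=B^{3,1}_1$ and $z=\sin1$. Then $l_0(B)=0$, and
\[
\beta:=\Gamma_0(B)=\ip{D_1B,\mu_0}=W^1_0\cos(1)\cos(z)\big[(1-z^2)\sin z+z\cos z\big]\neq0.
\]
Since $1-Q_{0,s}=e^{-As}$, we have $l_{1,t}(B)=\beta\int_0^te^{-As}ds$. So \eqref{Eq:Missing} equals $\frac13\beta^2\big(\int_0^te^{-As}ds\big)^3$, which is positive for $t>0$. Accordingly, what we prove is their Theorem 2.5 with \eqref{Eq:Missing} restored.

\section{Conclusions}\label{S:Conclusions}

Up to an error of order $N^{-1/2}$, the output of the network \eqref{Eq:Model} is a polynomial in $\eps=N^{\gamma_2-1}$ with deterministic coefficients, plus the initial output transported by $e^{-At}$. The same argument proves this for all $\gamma_2\in(1/2,1)$. The thresholds $3/4,5/6,7/8,\dots$ play no part in it. They only record how many powers of $\eps$ exceed the size of the initial output. As in \cite{YS}, $N_1$ and $T$ are fixed, and we make no claim of uniformity in either.

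\appendix

\section{A-priori Bounds}\label{S:Apriori}

From now on $K$ is a deterministic constant, independent of $N$, whose value may vary. We use the following form of the Burkholder--Davis--Gundy inequality \cite{Burk}. If $\xi_1,\dots,\xi_n$ are martingale differences and $|\xi_k|\leq X$ for all $k$ and some random variable $X$, then for $2\leq p<\infty$
\begin{equation}\label{Eq:BDG}
\Big\|\max_{j\leq n}\Big|\sum_{k\leq j}\xi_k\Big|\Big\|_{L^p}\leq K_p\Big\|\Big(\sum_{k\leq n}\xi_k^2\Big)^{1/2}\Big\|_{L^p}\leq K_p\sqrt n\,\|X\|_{L^p}.
\end{equation}
For continuous $f$, the variables $f(\theta^i_0)-\ip{f,\mu_0}$ are independent, centered and bounded. Hence
\begin{equation}\label{Eq:Initial}
\ip{f,\mu^N_0}=\ip{f,\mu_0}+\CO(N^{-1/2}).
\end{equation}
Taking $f=\phi$ shows that $h^N_0=\CO(\eta)$. In particular $\Xi:=|\hat Y-h^N_0|=\CO(1)$.

\begin{lemma}\label{L:Apriori}
There is a deterministic closed ball $\mathcal B$, independent of $N$, such that for all $i\leq N$ and $k\leq NT$,
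\[
\theta^i_k\in\mathcal B,\qquad|\hat Y-g_k|\leq K\Xi,\qquad|\theta^i_{k+1}-\theta^i_k|\leq K\Xi\,\eps/N.
\]
\end{lemma}

\begin{proof}
Since $\sigma$ and $\sigma'$ are bounded,
\[
|\phi_a|\leq K|c|,\qquad|\partial_c\phi_a|\leq K,\qquad|\nabla_{w^2}\phi_a|\leq K|c|,\qquad|\nabla_{w^1}\phi_a|\leq K|c|\,|w^2|.
\]
Let $u_k=1+\max_i|C^i_k|$. By \eqref{Eq:Output}, $|\eps r_k|\leq Ku_k$, so \eqref{Eq:SGD} gives $u_{k+1}\leq(1+K/N)u_k$. Thus $u_k$ and $\eps r_k$ are bounded for $k\leq NT$. By \eqref{Eq:SGD}, the increments of each $W^{2,j,i}_k$ are then at most $K/N$, so these weights are bounded. The same now follows for $W^1_k$. This provides $\mathcal B$.

On $\mathcal B$ the gradient of $\phi$ is bounded. So \eqref{Eq:SGD} gives $|\theta^i_{k+1}-\theta^i_k|\leq K\eps|\hat Y-g_k|/N$, and then \eqref{Eq:Output} gives $|g_{k+1}-g_k|\leq K|\hat Y-g_k|/N$ for $k+1\leq NT$. Therefore $|\hat Y-g_k|\leq(1+K/N)^k\,\Xi$, and both remaining bounds follow.
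\end{proof}

In particular, for each $f\in C^1$, $\sup_{t\leq T}|\Gamma^N_t(f)|$ is bounded by a deterministic constant independent of $N$.

\section{Proof of Theorem \ref{T:Main}}\label{S:Proof}

\subsection{The Pre-limit Evolution Equation}

\begin{lemma}\label{L:Evolution}
For every $f\in C^2$,
\[
\eps^{-1}\ip{f,\mu^N_t-\mu^N_0}=\int_0^t\Gamma^N_s(f)(\hat Y-h^N_s)\,ds+\CO(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $k+1\leq NT$. Apply Taylor's formula on $\mathcal B$ to $f(\theta^i_{k+1})-f(\theta^i_k)$ and average over $i$. By \eqref{Eq:SGD}, \eqref{Eq:GammaN} and Lemma \ref{L:Apriori},
\[
\eps^{-1}\ip{f,\mu^N_{(k+1)/N}-\mu^N_{k/N}}=\frac{v_k}N+e_k,\qquad v_k=Mr_k\,\Gamma^N_{k/N}(f)_{a_k},\qquad|e_k|\leq\frac{K\Xi^2}{N^2}.
\]
The errors $e_k$ sum to $\CO(1/N)$. Given the initialization and $a_0,\dots,a_{k-1}$, the index $a_k$ is uniform, so $v_k$ has conditional mean $\bar v_k=\Gamma^N_{k/N}(f)(\hat Y-g_k)$. Both $v_k$ and $\bar v_k$ are bounded by $K\Xi$, and \eqref{Eq:BDG} gives
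\[
\frac1N\sum_{k<\floor{Nt}}(v_k-\bar v_k)=\CO(N^{-1/2}).
\]
Finally, $\frac1N\sum_{k<\floor{Nt}}\bar v_k$ is exactly the integral in the statement taken up to time $\floor{Nt}/N$. The rest of that integral is at most $K\Xi/N$ in absolute value.
\end{proof}

\subsection{The Inductive Argument}\label{SS:Induction}

For $f\in C^1$, Lemma \ref{L:Apriori} gives $|\ip{f,\mu^N_t-\mu^N_0}|\leq K\Xi\eps$. Together with \eqref{Eq:Initial}, this proves \eqref{Eq:MeasureExp} for $m=0$.

Assume that \eqref{Eq:MeasureExp} holds at order $m$ for all test functions in $C^{m+1}$. We prove \eqref{Eq:OutputExp} at order $m$ and \eqref{Eq:MeasureExp} at order $m+1$. Put $\rho=\eps^{m+1}+N^{-1/2}$ and define $R_t$ by
\[
h^N_t=S_t+U_t+R_t,\qquad S_t=\sum_{n=0}^m\eps^nQ_{n,t},\qquad U_t=e^{-At}h^N_0=\CO(\eta).
\]

Let $f\in C^{m+2}$. The test functions appearing in \eqref{Eq:GammaN} belong to $C^{m+1}$, so the induction hypothesis and \eqref{Eq:Gamman} yield
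\begin{equation}\label{Eq:GammaExp}
\Gamma^N_s(f)=\sum_{n=0}^m\eps^n\Gamma_{n,s}(f)+\CO(\rho).
\end{equation}
Multiply \eqref{Eq:GammaExp} by $\hat Y-S_s$. For $n\leq m$, the coefficient of $\eps^n$ is the integrand in \eqref{Eq:Recursion}, and all other terms are $\CO(\rho)$. Multiplying \eqref{Eq:GammaExp} by $U_s$ instead gives $\Gamma^N_s(f)U_s=\Gamma_0(f)U_s+\CO(\rho)$, because $\eps\eta=N^{-1/2}$. Lemma \ref{L:Evolution} therefore becomes
\begin{equation}\label{Eq:Key}
\eps^{-1}\ip{f,\mu^N_t-\mu^N_0}=\sum_{n=0}^m\eps^nl_{n+1,t}(f)-\int_0^t\Gamma_0(f)U_s\,ds-\int_0^t\Gamma^N_s(f)R_s\,ds+\CO(\rho).
\end{equation}

First take $f=\phi$, componentwise. The left side of \eqref{Eq:Key} is $h^N_t-h^N_0$, the sum is $S_t$, and $-\int_0^tAU_s\,ds=U_t-h^N_0$. Hence
\[
R_t=-\int_0^t\Gamma^N_s(\phi)R_s\,ds+\CO(\rho).
\]
Since $|\Gamma^N_s(\phi)|\leq K$, Gr\"onwall's inequality, applied pathwise, gives $R_t=\CO(\rho)$. This is \eqref{Eq:OutputExp} at order $m$.

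Now return to a general $f\in C^{m+2}$. The last three terms of \eqref{Eq:Key} are $\CO(\eta+\rho)$. Multiplying by $\eps$ and using \eqref{Eq:Initial}, we obtain
\[
\ip{f,\mu^N_t}=\sum_{n=0}^{m+1}\eps^nl_{n,t}(f)+\CO\big(\eps\eta+\eps\rho+N^{-1/2}\big).
\]
By \eqref{Eq:Scales} the error is $\CO(\eps^{m+2}+N^{-1/2})$. This is \eqref{Eq:MeasureExp} at order $m+1$, and the theorem is proved.\qed

\section{Proof of Corollaries \ref{C:LLN} and \ref{C:Fluct}}\label{S:Limits}

\begin{proof}[Proof of Corollary \ref{C:LLN}]
By \eqref{Eq:OutputExp} with $m=0$, $h^N_t=Q_{0,t}+\CO(\eps+\eta)$. In the bounded Lipschitz metric, $\mu^N_t$ stays within $K\Xi\eps$ of $\mu^N_0$ for $t\leq T$, by Lemma \ref{L:Apriori}. Also $\mu^N_0\to\mu_0$ in probability, by the law of large numbers for empirical measures. So the pair converges in probability uniformly in $t$, and hence in the Skorokhod topology.
\end{proof}

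\begin{proof}[Proof of Corollary \ref{C:Fluct}]
Apply Theorem \ref{T:Main} with $m=\nu$ and multiply by $N^\zeta$. In both parts $N^\zeta\eps^\nu\leq1$ and $\zeta<1/2$, so the remainder is $\CO(\eps+N^{\zeta-1/2})$ and tends to zero. The coefficient $N^\zeta\eps^\nu$ of the term $n=\nu$ tends to $\mathbf 1_{\{\zeta=\nu(1-\gamma_2)\}}$. This proves (i).

In (ii) there is the additional term $e^{-At}N^\zeta h^N_0$. By \eqref{Eq:Gaussian}, $N^\zeta h^N_0$ converges in distribution to $\mathbf 1_{\{\zeta=\gamma_2-1/2\}}\mathcal G$. The map $v\mapsto(e^{-At}v)_{t\leq T}$ is continuous for the uniform norm, so the continuous mapping theorem and Slutsky's theorem finish the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} B.~Bordelon and C.~Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. arXiv:2205.09653, 2022.

\bibitem{Burk} D.~L.~Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1:19--42, 1973.

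\bibitem{COB} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem{DG} E.~Dyer and G.~Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304, 2019.

\bibitem{GSS} N.~Georgoudios, J.~Sirignano, and K.~Spiliopoulos. Scaling effects and uncertainty quantification in neural actor critic algorithms. arXiv:2601.17954, 2026.

\bibitem{HY} J.~Huang and H.-T.~Yau. Dynamics of deep neural networks and neural tangent hierarchy. arXiv:1909.08156, 2019.

\bibitem{NTK} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. arXiv:1806.07572, 2018.

\bibitem{MMM} S.~Mei, T.~Misiakiewicz, and A.~Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. arXiv:1902.06015, 2019.

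\bibitem{SS} J.~Sirignano and K.~Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. arXiv:1805.01053, 2018.

\bibitem{YS1} J.~Yu and K.~Spiliopoulos. Normalization effects on shallow neural networks and related asymptotic expansions. arXiv:2011.10487, 2020.

\bibitem{YS} J.~Yu and K.~Spiliopoulos. Normalization effects on deep neural networks. arXiv:2209.01018, 2022.

\end{thebibliography}

\end{document}
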